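\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Monte Carlo Cost of Super-Efficient Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Local-global priors are valued for their super-efficiency at the origin and for their simple Gibbs samplers. In this article we determine what the first property costs in terms of the second. For every normal scale mixture prior, in any fixed dimension and for any positive, smooth, rapidly decaying likelihood, we find the exact order of the mean squared Monte Carlo error of the two-block Gibbs sampler. We also give a necessary and sufficient condition for its central limit theorem. Both results apply to every continuous function of polynomial growth whose posterior mean changes when some coordinate is set to zero. The mean squared error after $t$ iterations is at least a constant times $e^{-NR_N}$, where $R_N$ is the Ces\`aro Kullback--Leibler risk at the origin and $\log N\approx\sqrt t$. A central limit theorem forces $NR_N-2\log\log N\to\infty$, and the constant $2$ is sharp. The heavy tailed Horseshoe of Womack and Yang lies beyond this barrier. For the same likelihoods, its conjugate sampler converges in total variation at rate $t^{-1/2}$, and its averages have $3/2$-stable errors of order $t^{-1/3}$. The constants are explicit functions of Bayes factors.
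\end{abstract}

\section{Introduction}
Consider the sparse normal means model of Womack and Yang \cite{WY},
\begin{equation}\label{eq:model}
y_i\mid\mu,\sigma^2,\phi_i\stackrel{ind}{\sim}\N(\mu+\phi_i,\sigma^2),\qquad
\phi_i\mid\gamma_i,\sigma^2,Z\stackrel{ind}{\sim}\N\Big(0,\frac{\sigma^2}{\gamma_iZ}\Big),\qquad
\gamma_i\stackrel{iid}{\sim}G,
\end{equation}
for $i=1,\dots,n$. The pair $(\mu,\sigma^2)$ has a Normal-Inverse-Gamma prior, and the global parameter $Z$ has an independent proper prior. One would like $G$ to imitate a spike and slab prior as closely as possible while keeping the convenience of Gibbs sampling. Our subject is how far these two aims are compatible.

Put $\beta_i=\sqrt Z\phi_i/\sigma$ and integrate out the global parameters. The posterior becomes
\begin{equation}\label{eq:post}
\Pi_y(\d\beta,\d\gamma)\propto\ell(\beta)\,\Pi(\d\beta,\d\gamma),\qquad
\Pi(\d\beta,\d\gamma)=\prod_{i=1}^n\N(\d\beta_i\mid0,\gamma_i^{-1})\,G(\d\gamma_i).
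\end{equation}
We study \eqref{eq:post} for an arbitrary probability distribution $G$ on $(0,\infty)$ and a general likelihood $\ell$. Write $\beta^i$ for $\beta$ with its $i$th entry set to zero. We use two conditions, the second stronger than the first.
\begin{itemize}
\item[(B)] $\ell$ is positive, continuous and bounded.
\item[(L)] $\ell$ is positive and continuous, and there is an $a\in(0,1]$ such that, for all $i$ and $k$,
\[
\ell(\beta)\le C_k(1+|\beta|)^{-k},\qquad|\ell(\beta)-\ell(\beta^i)|\le C_k|\beta_i|^a(1+|\beta^i|)^{-k}.
\]
\end{itemize}
Model \eqref{eq:model} always satisfies (B). It satisfies (L) when $Z$ is fixed or has a gamma prior; see Appendix \ref{app:lik}. Linear regression with known variance satisfies (B) for every design and (L) for designs of full column rank. Except in Corollary \ref{cor:n2}, the dimension $n$ and the data are fixed.

\subsection{The Horseshoe Family}
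The Horseshoe (HS) prior \cite{CPS} is the case $p_i=1/2$ of the hierarchy
\begin{equation}\label{eq:hier}
\gamma_i\mid p_i,\omega_i\sim\text{Gamma}(p_i,\omega_i),\qquad\omega_i\mid p_i\sim\text{Gamma}(1-p_i,1),\qquad q_i=1-p_i\sim Q.
\end{equation}
The Horseshoe+ (HS+) \cite{BDPW} changes the resulting density by a logarithmic factor. In \cite{WY}, the authors make a much larger change by letting the decision parameter $p_i$ be random. A uniform $Q$ on $(0,1)$ gives the heavy tailed Horseshoe (HTHS), under which $\log\gamma_i$ has the Cauchy density $1/(x^2+\pi^2)$. Their HTHS+ has density $2/(x^2+4\pi^2)$, and their $\text{HTHS}_\lambda$ uses an asymmetric $Q$. They show that the HTHS improves the leading term of the Kullback--Leibler (K-L) risk at the origin, and they propose asymmetry as the next question to study. Priors with similar or sharper spikes appear in \cite{SM,HIS}.

\subsection{The Gibbs Samplers}
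The \emph{two-block sampler} alternates exact draws of $\beta\mid\gamma$ and $\gamma\mid\beta$. In model \eqref{eq:model}, the first draw amounts to a joint update of $(Z,\sigma^2,\mu,\phi)$, as in \cite{JOB,BKP}.

Under \eqref{eq:hier}, the density of $(\gamma_i,\omega_i)$ given $q_i=q$ is $\pi^{-1}\sin(\pi q)\gamma_i^{-q}e^{-\omega_i(1+\gamma_i)}$. This leads to the \emph{conjugate sampler}. Given $\gamma$, it draws independently
\begin{equation}\label{eq:conj}
\beta\sim\Pi_y(\d\beta\mid\gamma),\qquad\omega_i\sim\text{Gamma}(1,1+\gamma_i),\qquad q_i\sim\text{const}\cdot\sin(\pi q)\gamma_i^{-q}Q(\d q),
\end{equation}
and then it draws $\gamma_i\sim\text{Gamma}(3/2-q_i,\ \omega_i+\beta_i^2/2)$.

Our lower bound covers a wider class. Allow any auxiliary variables, as long as the target has marginal \eqref{eq:post}. Call a sampler \emph{alternating} if an iteration is a composition of a fixed number $m$ of steps with two properties. Each step is reversible and positive semidefinite for the target, and for each $i$ it either leaves $\beta_i$ unchanged or leaves $\gamma_i$ unchanged. Exact conditional draws and Gaussian random walk Metropolis steps are positive semidefinite \cite{Bax}. The class therefore contains both samplers above and the usual one-at-a-time scans for \eqref{eq:model}.

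\subsection{Earlier Convergence Results}
Work on these samplers has aimed at geometric ergodicity, which implies a central limit theorem (CLT) and so justifies Monte Carlo standard errors. It has been proved for the Bayesian lasso \cite{KH}, for the normal-gamma and Dirichlet--Laplace priors \cite{PK}, and for the HS and its relatives \cite{JOB,BKP,NS,Ham}. Recent papers treat generalized inverse Gaussian mixtures \cite{ABJSW} and scale mixtures satisfying moment-type conditions \cite{CH}. Several of these results allow rank deficient designs, which our upper bounds do not. As far as we know, none treats a spike as sharp as that of the HTHS or relates the speed of the sampler to the risk of the prior.

It is well known that local samplers converge slowly on heavy tailed targets \cite{JT,JR}, and that the tails of a hierarchy affect the stability of its Gibbs sampler \cite{PR}. Slow rates can be bounded above by weak Poincar\'e inequalities \cite{RW,ALPW} and below by Lyapunov functions \cite{BM}. The contribution here is a pair of matching bounds that need no assumption on $G$, their link with the K-L risk, and exact limit laws for the HTHS with dependent coordinates. The proofs use the variational approach of \cite{KV}, a comparison with the slice sampler \cite{RR}, and Lamperti's diffusion limit \cite{Lam}. Stable limits for other Markov chains are obtained in \cite{JKO}.

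\section{Theoretical Properties}
This section states the main results. The proofs are in the Appendix.

Let $\Pi_y^i$ be the posterior of the submodel $\beta_i=0$, and write $\E_y$ and $\E_y^i$ for expectations under $\Pi_y$ and $\Pi_y^i$. Define
\[
B_i=\frac{\int\ell(\beta^i)\,\d\Pi}{\int\ell(\beta)\,\d\Pi},\qquad\Delta_i(g)=\E_y^i\,g(\beta)-\E_y\,g(\beta).
\]
Thus $B_i$ is the Bayes factor in favor of $\beta_i=0$. Call $g$ \emph{sensitive} if $\Delta_i(g)\ne0$ for some $i$. For example, $g(\beta)=\beta_i$ is sensitive whenever its posterior mean exists and is not zero. Constants $c,C>0$, including those implied by $\asymp$, may depend on $n,G,\ell,g$ and $m$, but not on the number of iterations $t$.

\subsection{Monte Carlo Error}
For a sampler in stationarity, let $\bar g_t=t^{-1}\sum_{k=1}^tg(\beta(k))$, where $\beta(k)$ is the $k$th iterate, and let
\[
M_t(g)=t^{-2}\max_{j\le t}\Var(j\bar g_j).
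\]
The two-block and conjugate samplers have nonnegative autocovariances, so for them $M_t(g)$ is just the mean squared error of $\bar g_t$.

Let $F(u)=\Pi(|\beta_1|\le u)$. Its density $f$ is positive, continuous and decreasing on $(0,\infty)$. Define
\begin{equation}\label{eq:V}
J(\epsilon)=\int_\epsilon^1\frac{\{F(u)-F(\epsilon)\}^2}{u^2f(u)}\,\d u,\qquad V(t)=\inf_{0<\epsilon\le1}\Big\{F(\epsilon)+\frac{J(\epsilon)}t\Big\}.
\end{equation}
The following theorem shows that this functional of the prior is the order of the Monte Carlo error.

\begin{thm}\label{thm:rate}
Let $G$ be any distribution on $(0,\infty)$, and let $g$ be continuous.
\begin{itemize}
\item[(a)] Assume (B), and let $g$ be sensitive with $g^2\ell$ bounded. Then every alternating sampler satisfies $M_t(g)\ge cV(t)$ for all $t\ge1$.
\item[(b)] Assume (L), and let $g$ have polynomial growth. Then the two-block sampler satisfies $M_t(g)\le CV(t)$ for all $t\ge1$.
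\end{itemize}
In particular, under (L) the two-block sampler has $\E(\bar g_t-\E_yg)^2\asymp V(t)$ for every continuous sensitive $g$ of polynomial growth.
\end{thm}

The distribution $G$ may have atoms, gaps or oscillating tails. Under (L), only the behavior of the prior near the origin affects the rate, and no alternating sampler improves on it. The next theorem identifies the priors for which the usual error bars are available.

\begin{thm}\label{thm:clt}
Assume (L), let $G$ be arbitrary, and run the two-block sampler in stationarity. If
\begin{equation}\label{eq:crit}
\int_0^1\frac{F(u)^2}{u^2f(u)}\,\d u<\infty,
\end{equation}
then $\sqrt t(\bar g_t-\E_yg)$ has a centered normal limit for every continuous $g$ of polynomial growth. If \eqref{eq:crit} fails, then it has such a limit for no sensitive $g$ in this class.
\end{thm}

\subsection{K-L Risk Bounds}
Let $R_N$ be the Ces\`aro average K-L predictive risk at $\beta_1=0$, based on $N$ observations from $\N(\beta_1,1)$. This is the measure of super-efficiency used in \cite{CPS,BDPW,WY}. By the chain rule, $NR_N$ is the K-L divergence of the prior predictive law of the sample from its true law. A small risk forces a large Monte Carlo error.

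\begin{thm}\label{thm:kl}
For every $G$ and all $t,N\ge1$,
\begin{equation}\label{eq:exchange}
V(t)\ \ge\ \frac14\int_0^1\min\Big\{1,\frac{\log^2u}t\Big\}f(u)\,\d u\ \ge\ \frac1{400}\min\Big\{1,\frac{\log^2N}t\Big\}e^{-NR_N}.
\end{equation}
If $M_t(g)=O(1/t)$ for some likelihood, sampler and function as in Theorem \ref{thm:rate}(a), or if \eqref{eq:crit} holds, then
\begin{equation}\label{eq:barrier}
NR_N-2\log\log N\longrightarrow\infty.
\end{equation}
For each $\kappa>2$ there is a prior that satisfies \eqref{eq:crit} and has $NR_N=\kappa\log\log N+O(1)$.
\end{thm}

Taking $N=\lceil e^{\sqrt t}\rceil$ gives $V(t)\ge e^{-NR_N}/400$. Table \ref{tab} shows that the HTHS priors attain this order. The HS and HS+ are on one side of the barrier \eqref{eq:barrier}, and all three priors of \cite{WY} are on the other. A still sharper spike costs more. The doubly log-adjusted prior suggested in \cite{HIS}, with two levels of logarithms, has $\Pi(\log\gamma_1>x)\asymp(\log x)^{-b}$ for some $b>0$, so $V(t)\ge c(\log t)^{-b}$ for large $t$.

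\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|c}
Prior&$NR_N$ up to $O(1)$&Order of $V(t)$&\eqref{eq:crit} holds\\\hline
HS&$\frac12\log N-\log\log N$&$t^{-1}$&yes\\
HS+&$\frac12\log N-2\log\log N$&$t^{-1}$&yes\\
log-$t_\kappa$, $\kappa>2$&$\kappa\log\log N$&$t^{-1}$&yes\\
log-$t_2$&$2\log\log N$&$t^{-1}\log t$&no\\
log-$t_\kappa$, $\kappa<2$&$\kappa\log\log N$&$t^{-\kappa/2}$&no\\
HTHS, HTHS+&$\log\log N$&$t^{-1/2}$&no\\
$\text{HTHS}_\lambda$&$\log\log N-\log\log\log N$&$t^{-1/2}\log t$&no
\end{tabular}
\caption{Risk at the origin and Monte Carlo error. Under the log-$t_\kappa$ prior \cite{SM}, $\log\gamma_i$ has a scaled Student distribution with $\kappa$ degrees of freedom.}\label{tab}
\end{table}

\subsection{Limit Laws for the Heavy Tailed Horseshoe}
For the hierarchy \eqref{eq:hier} we can say exactly what replaces the CLT. Let $\bar G(x)=\Pi(\log\gamma_1>x)$, and let $\|\cdot\|_{TV}$ denote the largest difference of probabilities over events.

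\begin{thm}\label{thm:stable}
Assume (L), and suppose that $Q(0,\epsilon]$ is regularly varying as $\epsilon\to0$ with index $\kappa\in(0,2)$. Put
\[
\alpha=1+\frac\kappa2,\qquad c_\kappa=\frac{\{2(\pi^2-8)\}^{-\kappa/2}}{\Gamma(1+\kappa/2)}.
\]
Start the conjugate sampler from any $\gamma(0)\in(0,\infty)^n$. Then, as $t\to\infty$:
\begin{itemize}
\item[(a)] The law $\mathcal L_t$ of $(\beta(t),\gamma(t))$ satisfies $\|\mathcal L_t-\Pi_y\|_{TV}\sim c_\kappa\,\bar G(\sqrt t)\sum_{i=1}^nB_i$.
\item[(b)] If $\tau_t/\bar G(\sqrt{\tau_t})\sim t$ and $g$ is continuous with polynomial growth, then
\[
\frac t{\tau_t}(\bar g_t-\E_yg)\ \stackrel d\longrightarrow\ \sum_{i=1}^n\{c_\kappa\Gamma(1-\kappa/2)B_i\}^{1/\alpha}\,\Delta_i(g)\,S_i,
\]
where the $S_i$ are independent stable variables with $\E e^{\ii sS_i}=\exp\{(-\ii s)^\alpha\}$.
\end{itemize}
\end{thm}

For the HTHS we have $\kappa=1$ and $\bar G(x)\sim1/x$. Hence $\alpha=3/2$ and
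\begin{align}
\|\mathcal L_t-\Pi_y\|_{TV}&\sim\sqrt{\frac2{\pi(\pi^2-8)\,t}}\ \sum_{i=1}^nB_i,\label{eq:hthsTV}\\
t^{1/3}(\bar g_t-\E_yg)&\stackrel d\longrightarrow\sum_{i=1}^n\Big(\frac{2B_i^2}{\pi^2-8}\Big)^{1/3}\Delta_i(g)\,S_i.\label{eq:hthsS}
\end{align}
The cause is the decision reinforcement described in \cite{WY}. When $\gamma_i$ is large, $p_i$ is drawn close to one, and $\log\gamma_i$ becomes a random walk with almost no drift. During its long excursions, $\beta_i$ is effectively zero and the other coordinates sample from $\Pi_y^i$. These excursions dominate the error. They also explain why the root mean squared error in stationarity, at least of order $t^{-1/4}$, exceeds the typical error $t^{-1/3}$.

The results for the two-block and conjugate samplers extend to any bounded continuous function $\chi$ of $(\phi,\mu,\sigma^2,Z)$, with $g(\beta)=\E_y[\chi\mid\beta]$. Indeed, the draws of the global parameters are conditionally independent given the path of $\beta$. The averages of $\chi$ and $g$ therefore differ by an uncorrelated term of variance $O(1/t)$.

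Now fix $\mu=0$ and $\sigma^2=Z=1$, as in the theorems of \cite{WY}, so that the coordinates are independent. For $g=\phi_i$ and $y_i\neq0$, the sum in \eqref{eq:hthsS} has a single term, with $\Delta_i=-\E_y\phi_i$. Since $\PP(S_i<0)=1/\alpha$, a long run understates the shrinkage with probability tending to $2/3$. In this setting the effect of the dimension can also be determined.

\begin{cor}\label{cor:n2}
Fix $\mu=0$, $\sigma^2=Z=1$ and $y=0$, and start the conjugate HTHS sampler at $\gamma=(1,\dots,1)$. As $n\to\infty$, $\|\mathcal L_t-\Pi_y\|_{TV}$ tends to $1$ if $t/n^2\to0$ and to $0$ if $t/n^2\to\infty$.
\end{cor}

By comparison, $n$ independent copies of a geometrically ergodic chain need only $O(\log n)$ iterations.

\section{Extension}
We now turn to the asymmetric laws for $p_i$ proposed in \cite{WY}. The Monte Carlo error has a closed form for all of them.

\begin{thm}\label{thm:shape}
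Let $G$ arise from \eqref{eq:hier} with an arbitrary distribution $Q$ on $(0,1)$. Then
\[
V(t)\asymp\E\min\Big\{1,\frac1{t(1-p_1)^2}\Big\},
\]
where the expectation is under the prior. In particular, \eqref{eq:crit} holds if and only if $\E(1-p_1)^{-2}<\infty$.
\end{thm}

The two ends of the unit interval play different roles. Mass near $p=0$ produces the heavy tails and, under (L), has no effect on the rate. Mass near $p=1$ produces the spike and determines the rate. For instance, $p_i\sim\text{Beta}(1,3)$ gives a density for $\gamma_i$ of the same order near zero as the HTHS, and hence equally heavy tails for $\phi_i$. It has $NR_N=3\log\log N+O(1)$, and under (L) its two-block sampler obeys the CLT.

To pass the barrier \eqref{eq:barrier} at the usual Monte Carlo rate, one must leave the class of alternating samplers. A standard independence move on $\beta_i$ and $\gamma_i$ together is enough.

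\begin{prop}\label{prop:fix}
Assume (L), and let $G$ be arbitrary. In the two-block sampler, follow each draw of $\beta\mid\gamma$ by a sweep over $i=1,\dots,n$. At step $i$, propose $(\beta_i',\gamma_i')$ from the prior and accept it with probability $\min\{1,\ell(\beta')/\ell(\beta)\}$. The resulting chain preserves $\Pi_y$ and is uniformly ergodic.
\end{prop}

We make no claim about how the rate in Proposition \ref{prop:fix} depends on $n$.

\section{Conclusion}
In fixed dimension and under (L), the Monte Carlo error of the two-block sampler is determined by the prior near the origin through \eqref{eq:V}. It is bounded below in terms of the same K-L risk that sharper spikes are designed to reduce. The HTHS reduces that risk so far that its conjugate sampler has stable errors in place of Gaussian ones. An asymmetric decision parameter or a joint update restores the CLT for the two-block sampler. For rank deficient designs, or a beta prior of the second kind on $Z$, we have proved only the lower bounds. Matching upper bounds in those cases remain to be found.

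\appendix
\section{Proofs}
Throughout, $K=[-1,1]^n$, $\N_\gamma=\bigotimes_i\N(0,\gamma_i^{-1})$ and $\tilde g=g-\E_yg$. Inner products and unmarked norms are those of $L^2$ of the target. The letter $\zeta_0$ denotes a standard normal variable. Since $F$ is increasing and $J$ is decreasing,
\begin{equation}\label{eq:V1}
tV(t)\ge\min\{F(1/2),J(1/2)\}>0\qquad(t\ge1).
\end{equation}

\subsection{The likelihood}\label{app:lik}
In model \eqref{eq:model}, let $\mu\mid\sigma^2\sim\N(\mu_0,c_0\sigma^2)$ and $y_0=y-\mu_0\mathbf1$. Then
\[
\ell(\beta)=\E[\sigma^{-n}\varphi(w)],\qquad w=y_0/\sigma-\beta/\sqrt Z,
\]
where $\varphi$ is the $\N(0,I+c_0\mathbf1\mathbf1^\top)$ density. All positive moments of $1/\sigma$ are finite, so (B) holds. Moreover,
\[
1+|\beta|\le(1+\sqrt Z)(1+|y_0|/\sigma)(1+|w|).
\]
Also, $|\varphi(w)-\varphi(w')|\le C_k|w-w'|^a\sup(1+|w''|)^{-k}$, with the supremum taken over the segment from $w$ to $w'$. Every point of the segment from $\beta$ to $\beta^i$ has norm at least $|\beta^i|$. So (L) holds as soon as $\E[(1+Z^{-a/2})(1+Z)^k]<\infty$ for all $k$. This is true for a gamma prior when $a$ is small enough.

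\begin{lem}\label{lem:lik}
Under (L), the following hold uniformly in $\gamma$.
\begin{itemize}
\item[(i)] $\Pi_y(\beta\in K\mid\gamma)\ge c$, and $\E_y[|\beta|^k\mid\gamma]\le C_k$ for every $k\ge0$.
\item[(ii)] Let $\gamma_i\ge1$ and $\varrho=\gamma_i^{-a/2}$. Then $\int\ell\,\d\N_\gamma=(1+O(\varrho))\int\ell(\beta^i)\,\d\N_\gamma$. The law $\Pi_y(\d\beta\mid\gamma)$ is within $C\varrho$ in total variation of $\N(0,\gamma_i^{-1})\otimes\Pi_y^i(\d\beta_{-i}\mid\gamma_{-i})$. Under it, $\zeta=\sqrt{\gamma_i}\beta_i$ has density $\N(\zeta\mid0,1)\{1+O(\varrho(1+|\zeta|))\}$.
\end{itemize}
\end{lem}

\begin{proof}
Since $\N_\gamma(jK)\le j^n\N_\gamma(K)$ for $j\ge1$, we have $\int(1+|\beta|)^{-n-2}\d\N_\gamma\le C\N_\gamma(K)$. Also $\int\ell\,\d\N_\gamma\ge c\N_\gamma(K)$. These bounds give (i). The same estimate in dimension $n-1$ shows that, for each $\beta_i$,
\[
\int|\ell(\beta)-\ell(\beta^i)|\,\N_{\gamma_{-i}}(\d\beta_{-i})\le C|\beta_i|^a\,\N_{\gamma_{-i}}([-1,1]^{n-1}).
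\]
When $\gamma_i\ge1$, both $\int\ell\,\d\N_\gamma$ and $\int\ell(\beta^i)\,\d\N_\gamma$ are at least $c\,\N_{\gamma_{-i}}([-1,1]^{n-1})$. Dividing by these normalizing constants gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(a)}
Choose $i$ with $\Delta_i(g)\ne0$.

\emph{Step 1: a variational bound.} We claim that every bounded function $h$ of $\beta_i$ satisfies
\begin{equation}\label{eq:varlow}
\ip{\tilde g}h^2\le6M_t(g)\{\|h\|^2+mt\,\mathcal D(h)\},\qquad\mathcal D(h)=\E_y\Var_y(h\mid\gamma_i).
\end{equation}
Write the transition operator as $P=P_m\cdots P_1$, with $0\le P_j\le I$. Each $P_j$ fixes either $h$ or $\E_y[h\mid\gamma_i]$, so $\ip h{(I-P_j)h}\le\mathcal D(h)$.

Let $r=1-1/t$ and $u=\sum_{k\ge0}r^kP^k\tilde g$. Put $u_0=u$ and $u_j=P_ju_{j-1}$. Since $I-P_j\le I-P_j^2$, we have $\ip{u_{j-1}}{(I-P_j)u_{j-1}}\le\|u_{j-1}\|^2-\|u_j\|^2$. By Cauchy--Schwarz,
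\[
|\ip{(I-P)u}h|=\Big|\sum_j\ip{(I-P_j)u_{j-1}}h\Big|\le(\|u\|^2-\|Pu\|^2)^{1/2}\{m\mathcal D(h)\}^{1/2}.
\]
Now $\tilde g=(1-r)u+r(I-P)u$, so a second use of Cauchy--Schwarz gives
\[
\ip{\tilde g}h^2\le A\,\{\|h\|^2/t+m\mathcal D(h)\},\qquad A=(1-r^2)\|u\|^2+r^2(\|u\|^2-\|Pu\|^2).
\]
Because $rPu=u-\tilde g$,
\[
A=2\ip{\tilde g}u-\|\tilde g\|^2=\sum_{k\in\mathbb Z}r^{|k|}\ip{\tilde g}{P^{|k|}\tilde g}=t^{-2}\sum_{j\ge1}r^{j-1}\Var(j\bar g_j).
\]
Stationarity and the triangle inequality give $\Var(j\bar g_j)\le\lceil j/t\rceil^2t^2M_t(g)$. Hence $A\le tM_t(g)\sum_{l\ge1}l^2e^{1-l}\le6tM_t(g)$, which proves \eqref{eq:varlow}.

\emph{Step 2: reduction to the prior.} Let $k$ be bounded and Lipschitz on $[0,\infty)$ with $k(1)=0$. Integration by parts gives
\[
\int_0^1k^2=-2\int_0^1ukk',\qquad\int_1^\infty k^2e^{-u^2/2}\le\int_1^\infty uk^2e^{-u^2/2}=2\int_1^\infty kk'e^{-u^2/2}.
\]
Applying Cauchy--Schwarz to each, we get $\Var k(|\zeta_0|)\le4\sqrt e\,\E[\zeta_0^2k'(|\zeta_0|)^2]$. This inequality is unchanged by adding a constant to $k$ or rescaling its argument, so it applies under the prior given $\gamma_i$. Since $\Pi_y\le C\Pi$, every bounded Lipschitz $h=h(|\beta_i|)$ satisfies
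\[
\|h\|^2\le C\int h^2f,\qquad\mathcal D(h)\le C\int u^2h'(u)^2f(u)\,\d u.
\]
Next, $\ip{\tilde g}h=\int h(|\beta_i|)\rho(\beta_i)\,\d\Pi$, where $\rho(\beta_i)=\int\tilde g\ell\,\Pi(\d\beta_{-i})/\int\ell\,\d\Pi$. By dominated convergence $\rho$ is continuous, and $\rho(0)=B_i\Delta_i(g)\ne0$. So there is a $\delta\in(0,1)$ such that every nonzero Lipschitz $h$ with values in $[0,1]$ that vanishes on $[\delta,\infty)$ satisfies
\begin{equation}\label{eq:test}
M_t(g)\ge c\,\frac{(\int hf)^2}{\int hf+t\int u^2h'^2f}.
\end{equation}
One fixed choice of $h$ shows that $M_t(g)\ge c/t$.

\emph{Step 3: the test function.} Let $J_\delta$ be defined as $J$, with upper limit $\delta$ in place of $1$. By continuity there is an $\epsilon\in(0,\delta)$ with $tF(\epsilon)=J_\delta(\epsilon)$. For $u<\delta$, take
\[
h(u)=\min\Big\{1,\ \frac1t\int_{\max(u,\epsilon)}^\delta\frac{F(w)-F(\epsilon)}{w^2f(w)}\,\d w\Big\}.
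\]
Then $t\int u^2h'^2f\le J_\delta(\epsilon)/t=F(\epsilon)$. Also $\int hf\ge F(\epsilon)$. This is clear if $h(\epsilon)=1$, and otherwise $\int hf=-\int h'F\ge J_\delta(\epsilon)/t$. Thus \eqref{eq:test} gives $M_t(g)\ge cF(\epsilon)$. Finally, $J(\epsilon)\le J_\delta(\epsilon)+C$, so
\[
V(t)\le2F(\epsilon)+C/t\le CM_t(g).\eqno\square
\]

\subsection{Proof of Theorem \ref{thm:rate}(b)}
The operator $P$ of the $\beta$-chain is self-adjoint with spectrum in $[0,1]$. Its Dirichlet form is $\mathcal E(h)=\ip h{(I-P)h}=\E_y\Var_y(h\mid\gamma)$. For $\lambda\in[0,1]$,
\[
t^{-2}\sum_{j,k=1}^t\lambda^{|j-k|}\le\min\Big\{1,\frac2{t(1-\lambda)}\Big\}\le\frac3{1+t(1-\lambda)}.
\]
The spectral theorem therefore gives
\begin{equation}\label{eq:varup}
M_t(g)\le3\ip{\tilde g}{\{I+t(I-P)\}^{-1}\tilde g}=3\sup_{h\ne0}\frac{\ip{\tilde g}h^2}{\|h\|^2+t\mathcal E(h)}.
\end{equation}
Let $\E_K$ and $\Var_K$ refer to the prior of $(\beta,\gamma)$ conditioned on $\beta\in K$. We first show that, for every $\epsilon\in(0,1]$ and with $C$ free of $\epsilon$,
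\begin{equation}\label{eq:L1}
\E_K|h-\E_Kh|\le C\{1+J(\epsilon)\}^{1/2}\{\E_K\Var_K(h\mid\gamma)\}^{1/2}+CF(\epsilon)^{1/2}(\E_Kh^2)^{1/2}.
\end{equation}

\emph{Step 1: one coordinate.} Let $n=1$ and $\E_Kh^2<\infty$. Then $h\in L^2[-1,1]$, because $f\ge f(1)$ on $(0,1]$. Put
\[
A(r)=\frac1{2r}\int_{-r}^rh,\qquad\Lambda(r)=\int_{-r}^r\{h-A(r)\}^2=\inf_b\int_{-r}^r(h-b)^2.
\]
Differentiation gives, for almost every $r$,
\[
rA'(r)=\tfrac12\{h(r)+h(-r)\}-A(r),\qquad\Lambda'(r)=\{h(r)-A(r)\}^2+\{h(-r)-A(r)\}^2.
\]
The second formula is the classical variance identity for running means; see \cite{EJ}.

On $[-1,1]$, the density of $\N_\gamma$ is a mixture $\int1_{[-r,r]}\,\rho_\gamma(\d r)$ of indicators with $0<r\le1$. Moving the infimum inside this mixture,
\[
\inf_b\int_{-1}^1(h-b)^2\,\d\N_\gamma\ge\int\Lambda\,\d\rho_\gamma=\int_{-1}^1\{h(\beta)-A(|\beta|)\}^2\,\d\N_\gamma.
\]
Integrate over $G$ and put $d=F(1)\E_K\Var_K(h\mid\gamma)$. Then
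\[
d\ge\int_{|\beta|\le1}\{h(\beta)-A(|\beta|)\}^2\,\d\Pi\ge\int_0^1u^2A'(u)^2f(u)\,\d u.
\]
By Fubini's theorem and Cauchy--Schwarz,
\[
\int_{\epsilon<|\beta|\le1}|h-A(1)|\,\d\Pi\le\sqrt d+\int_\epsilon^1|A'(u)|\{F(u)-F(\epsilon)\}\,\d u\le\sqrt d+\sqrt{J(\epsilon)d}.
\]
Since $A(1)^2\le C\E_Kh^2$, the integral over $|\beta|\le\epsilon$ is at most $CF(\epsilon)^{1/2}(\E_Kh^2)^{1/2}$. As $\E_K|h-\E_Kh|\le2\E_K|h-A(1)|$, this proves \eqref{eq:L1} for $n=1$.

\emph{Step 2: several coordinates.} The pairs $(\beta_i,\gamma_i)$ are independent under $\E_K$. Hence
\[
\E_K|h-\E_Kh|\le\sum_i\E_K\big|h-\E_K[h\mid\beta_{-i}]\big|.
\]
Apply Step 1 to the $i$th term with $\beta_{-i}$ fixed, and average using Jensen's inequality. This gives \eqref{eq:L1}, because
\[
\E_K\Var_K(h\mid\beta_{-i},\gamma_i)=\E_K\Var_K(h\mid\beta_{-i},\gamma)\le\E_K\Var_K(h\mid\gamma).
\]

\emph{Step 3: the posterior.} Since $\ell$ is bounded below on $K$, we have $\E_K\Var_K(h\mid\gamma)\le C\mathcal E(h)$ and $\E_Kh^2\le C\|h\|^2$. Let $\hat h=\E_y[h\mid\gamma]$ and $b=\E_Kh$. By Lemma \ref{lem:lik}(i) and the boundedness of $\ell$,
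\[
\E_y|\hat h-b|\le C\E_y\big[1_K(\beta)|\hat h-b|\big]\le C\{\mathcal E(h)^{1/2}+\E_K|h-b|\}.
\]
The same lemma shows that $\E_y[\tilde g\mid\gamma]$ is bounded. Since $\ip{\tilde g}h=\ip{\tilde g}{h-\hat h}+\ip{\E_y[\tilde g\mid\gamma]}{\hat h-b}$, we obtain
\[
\ip{\tilde g}h^2\le C\big[\{1+J(\epsilon)\}\mathcal E(h)+F(\epsilon)\|h\|^2\big].
\]
Insert this in \eqref{eq:varup}, minimize over $\epsilon$, and use \eqref{eq:V1}.\qed

\subsection{Proof of Theorem \ref{thm:clt}}
The integral in \eqref{eq:crit} is $J(0)$, and $J(\epsilon)\uparrow J(0)$ as $\epsilon\downarrow0$. For every $\epsilon\in(0,1]$ we have $\min\{tF(\epsilon),J(\epsilon)\}\le tV(t)\le J(0)$. Hence $tV(t)\to J(0)$.

The $\beta$-chain has a positive transition density with respect to its invariant law, so it is Harris ergodic. If $J(0)<\infty$, then $t\Var(\bar g_t)$ is bounded by Theorem \ref{thm:rate}(b). For a stationary, ergodic, reversible chain this implies the CLT \cite{KV}.

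For the converse we use regeneration. If $\max_i\gamma_i\le e^M$, then the density of $\beta\mid\gamma$ is at least
\begin{equation}\label{eq:minor}
\ell(\beta)\exp(-e^M|\beta|^2/2)\Big/\int\ell(\beta')\,\d\beta'.
\end{equation}
For large $M$, the event $\max_i\gamma_i\le e^M$ has conditional probability bounded below when all $|\beta_i|\in[1,2]$. Thus $P(\beta,\cdot)\ge s(\beta)\nu(\cdot)$, where $\nu$ is a probability measure and $s$ is a positive multiple of the indicator of that set. Realize each transition as a draw from $\nu$ with probability $s(\beta)$, and as a draw from the residual kernel otherwise. Let $D\ge1$ be the time of the first draw from $\nu$, and let $Y=\sum_{k=0}^{D-1}\tilde g(\beta(k))$.

For an ergodic chain and $g\in L^2$, the $\sqrt t$-CLT holds if and only if $\E_\nu Y^2<\infty$ \cite{BLL}. Suppose that it holds, and put $u(\beta)=\E_\beta e^{\ii\theta Y}$. Since $\E_\nu Y=0$, we have $|1-\nu u|\le C\theta^2$. Conditioning on the first step gives $u=e^{\ii\theta\tilde g}\{Pu+s(1-\nu u)\}$, that is,
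\begin{equation}\label{eq:poisson}
(I-P)u=(1-e^{-\ii\theta\tilde g})u+s(1-\nu u).
\end{equation}
Take the Hermitian inner product with $u$ and then the real part. Since $|u|\le1$, this gives
\[
\mathcal E(u)\le\E_y(1-\cos\theta\tilde g)+C\theta^2\le C\theta^2.
\]
Now pair \eqref{eq:poisson} with any real $h\in L^2$, divide by $\theta$, and let $\theta\to0$. As $u\to1$ pointwise, dominated convergence yields $|\ip{\tilde g}h|\le C\mathcal E(h)^{1/2}$. By \eqref{eq:varup}, $M_t(g)\le C/t$. If $g$ is sensitive, Theorem \ref{thm:rate}(a) shows that $tV(t)$ is bounded, so $J(0)<\infty$.\qed

\subsection{Proof of Theorem \ref{thm:kl}}
Let $I_\epsilon=\int_\epsilon^1\log^2(u)f(u)\,\d u$. Integration by parts and Cauchy--Schwarz give
\[
I_\epsilon=2\int_\epsilon^1\frac{\log(1/u)}u\{F(u)-F(\epsilon)\}\,\d u\le2\sqrt{I_\epsilon J(\epsilon)}.
\]
So $I_\epsilon\le4J(\epsilon)$, and the integral in \eqref{eq:exchange} is at most $F(\epsilon)+4J(\epsilon)/t$. This proves the first inequality.

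Next,
\[
NR_N=-\E\log\int\exp(\sqrt N\zeta_0\beta_1-N\beta_1^2/2)\,\d\Pi.
\]
By symmetry of the prior, the inner integral is at least $e^{-1/2}F(N^{-1/2})$. This is the usual prior mass bound, as in \cite{CPS}. In the other direction, $zw-w^2/2\le z^2-w^2/4$ and $f$ is decreasing. So the inner integral is at most $e^{\zeta_0^2}F(N^{-1/2})\sum_{k\ge0}e^{-k^2/4}$. Therefore
\begin{equation}\label{eq:KF}
|NR_N+\log F(N^{-1/2})|\le3.
\end{equation}
Restricting the integral in \eqref{eq:exchange} to $u\le N^{-1/2}$ now gives the second inequality, since $16e^3<400$.

Either hypothesis for \eqref{eq:barrier} makes $tV(t)$ bounded. Then $\int_0^1\log^2(u)f(u)\,\d u<\infty$ by monotone convergence, so $F(u)\log^2u\to0$ as $u\to0$. With \eqref{eq:KF}, this is \eqref{eq:barrier}.

Finally, suppose that $\log\gamma_1$ has a bounded density of order $x^{-1-\kappa}$ as $x\to\infty$. We have $\log(1/|\beta_1|)=\frac12\log\gamma_1-\log|\zeta_0|$ in law, and $\log|\zeta_0|$ has exponentially small tails. Hence, for $x\ge0$,
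\[
e^{-x}f(e^{-x})\asymp(1+x)^{-1-\kappa},\qquad F(e^{-x})\asymp(1+x)^{-\kappa},\qquad J(e^{-x})\le C\int_0^x(1+w)^{1-\kappa}\,\d w.
\]
For $\kappa>2$ this proves the last claim.\qed

Taking $x=\sqrt t$ in the last display and using \eqref{eq:exchange} gives the log-$t$, HTHS and HTHS+ rows of Table \ref{tab}. The HS and HS+ rows follow from $f(u)\asymp\log(e/u)$ and $f(u)\asymp\log^2(e/u)$ on $(0,1]$, respectively. The remaining row is derived in Appendix \ref{app:shape}.

\subsection{Proofs of Theorem \ref{thm:stable} and Corollary \ref{cor:n2}}
Let $W_k=(\beta(k),\gamma(k))$, and now let $P$ be the kernel of this chain. A transition depends on the current state only through $\gamma$. Write $x_i=\log\gamma_i$ and $v=2\psi'(3/2)=\pi^2-8$, where $\psi$ is the digamma function. The symbols $\PP_*$ and $\E_*$ refer to a stationary start.

\emph{Step 1: increments.} The prior density of $x_i$ is $\{\pi(1+e^{-x})\}^{-1}\int\sin(\pi q)e^{-qx}Q(\d q)$. By Karamata's theorem \cite{BGT}, for $j\ge0$ and $x\to\infty$,
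\[
\int q^je^{-qx}Q(\d q)\sim\kappa\Gamma(\kappa+j)\,x^{-j}Q(0,1/x].
\]
Thus $\bar G$ is regularly varying with index $-\kappa$, and the prior density is asymptotic to $\kappa\bar G(x)/x$. By Lemma \ref{lem:lik}(ii), the posterior density of $x_i$ is asymptotic to $B_i\kappa\bar G(x)/x$. Also, the draw of $q_i$ in \eqref{eq:conj} has $\E q_i\sim(1+\kappa)/x_i$ and $\E q_i^2=O(x_i^{-2})$.

The increment of $x_i$ in one iteration is
\[
\xi=\log\Gamma_{3/2-q_i}-\log\Big(\frac{\gamma_i}{1+\gamma_i}\Gamma_1+\frac{\zeta^2}2\Big).
\]
Here the $\Gamma_b$ are conditionally independent $\text{Gamma}(b,1)$ variables, and $\zeta$ is as in Lemma \ref{lem:lik}(ii). If $\zeta$ were standard normal, $\Gamma_1+\zeta^2/2$ would be $\text{Gamma}(3/2,1)$. By that lemma, for $x_i\ge0$,
\[
\E\xi=\E\psi(3/2-q_i)-\psi(3/2)+O(e^{-ax_i/2}),
\]
and every moment of $\xi$ is bounded. In the same way, as $x_i\to\infty$ and uniformly in the other coordinates,
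\begin{equation}\label{eq:incr}
\E\xi=-\frac{v(1+\kappa)+o(1)}{2x_i},\qquad\E\xi^2=v+o(1).
\end{equation}
When $x_i<0$, the new value of $\gamma_i$ is stochastically smaller than $2\Gamma_{3/2}/\Gamma_1$.

\emph{Step 2: regeneration.} Fix $k$ with $2<k<\min(3,2+\kappa)$. By Taylor's formula and \eqref{eq:incr}, the mean increment of $(x_i)_+^k$ is
\[
\tfrac12kv\{k-2-\kappa+o(1)\}x_i^{k-2}\qquad(x_i\to\infty),
\]
and it is bounded above everywhere. Hence $U_0=1+\sum_i(x_i)_+^k$ satisfies $PU_0\le U_0-cU_0^{1-2/k}$ outside $\mathcal C=\{\max_ix_i\le M\}$, when $M$ is large. By concavity, $U=U_0^{2/k}$ satisfies
\begin{equation}\label{eq:drift}
PU\le U-c+C1_{\mathcal C}.
\end{equation}

On $\mathcal C$ there is a minorization $P(w,\cdot)\ge\epsilon_0\nu(\cdot)$. Indeed, the density of $\beta$ is bounded below by \eqref{eq:minor}, and that of $\omega_i$ by $e^{-(1+e^M)\omega_i}$. The gamma density of the new $\gamma_i$ is bounded below by its positive infimum over shapes in $[1/2,3/2]$.

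Define $D$ and $Y$ from this minorization as in the proof of Theorem \ref{thm:clt}. The expected number of visits to $\mathcal C$ before $D$ is at most $1/\epsilon_0$. Summing \eqref{eq:drift} up to $D$, and then using Lemma \ref{lem:lik}(i), gives for $w=(\beta,\gamma)$
\begin{equation}\label{eq:ED}
\E_wD\le C\Big\{1+\sum_i(x_i)_+^2\Big\},\qquad\E_w|Y|\le|\tilde g(\beta)|+C\E_wD.
\end{equation}
Since $\epsilon_0\nu U\le PU<\infty$ on $\mathcal C$, the mean cycle length $\bar D=\E_\nu D$ is finite. The chain is positive Harris and aperiodic, and Kac's formula reads $\Pi_y=\bar D^{-1}\E_\nu\sum_{j<D}\delta_{W_j}$.

\emph{Step 3: one long excursion.} Let $T_z$ be the time at which the diffusion
\[
\d X=\sqrt v\,\d\mathcal B-\frac{v(1+\kappa)}{2X}\,\d s,\qquad X(0)=z>0,
\]
hits zero, where $\mathcal B$ is a Brownian motion. The process $X/\sqrt v$ is a Bessel process of dimension $-\kappa$. So $T_z$ has the law of $z^2/(2v\Gamma_{1+\kappa/2})$ \cite{GY}, and therefore
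\begin{equation}\label{eq:bessel}
\int_0^\infty\PP(T_z>u)\,\kappa z^{-1-\kappa}\,\d z=\E(2vu\Gamma_{1+\kappa/2})^{-\kappa/2}=c_\kappa u^{-\kappa/2}.
\end{equation}
Start the chain from $\Pi_y$ conditioned on $x_i=z\sqrt\tau$. We claim that, as $\tau\to\infty$,
\begin{equation}\label{eq:exc}
(\beta(0),\,D/\tau,\,Y/\tau)\stackrel d\longrightarrow(\beta^*,\,T_z,\,\Delta_i(g)T_z),
\end{equation}
where $\beta^*\sim\Pi_y^i$ is independent of $T_z$.

Fix $\delta\in(0,z)$, and let $H$ be the first time at which $x_i\le\delta\sqrt\tau$. We compare the chain with a process that has two independent parts. Coordinate $i$ follows the one-dimensional conjugate sampler with constant likelihood. The other coordinates follow the stationary conjugate sampler for $\Pi_y^i$. By Lemma \ref{lem:lik}(ii), the initial laws, and all transitions up to time $H$, differ by at most $Ce^{-a\delta\sqrt\tau/2}$ in total variation. The two processes can therefore be coupled to agree up to time $\min(H,\tau^2)$ with probability tending to one.

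In the comparison process, \eqref{eq:incr} and the bounded fourth moments still hold. The diffusion approximation theorem \cite[Section 7.4]{EK}, localized to $(\delta/2,\infty)$, shows that $x_i(\lfloor\tau s\rfloor)/\sqrt\tau$ converges to $X$ up to the exit from that interval. Almost surely, $X$ crosses the level $\delta$ as soon as it reaches it. So $H/\tau$ converges in law to the hitting time of $\delta$.

The other coordinates form a stationary ergodic chain independent of $H$. Their state at time $H$ is therefore tight, and the ergodic theorem gives
\[
\sum_{k\le H}\tilde g(\beta(k)^i)=\Delta_i(g)H+o_P(\tau).
\]
By Lemma \ref{lem:lik} and continuity of $g$, we have $\E_y[|g(\beta)-g(\beta^i)|\mid\gamma]\to0$ uniformly as $\gamma_i\to\infty$. So the last display also holds with $\beta(k)$ in place of $\beta(k)^i$.

For large $\tau$ we have $D>H$, because the chain is outside $\mathcal C$ before $H$. Apply \eqref{eq:ED} at time $H$. Both $D-H$ and the absolute value of the rest of $Y$ have conditional mean at most $C\delta^2\tau+O_P(1)$. Letting $\delta\to0$ proves \eqref{eq:exc}.

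\emph{Step 4: averaging over the start.} We show that, for each real $s$ and as $\tau\to\infty$,
\begin{align}
\frac{\PP_*(D>\tau)}{\bar G(\sqrt\tau)}&\longrightarrow c_\kappa\sum_iB_i,\label{eq:tailD}\\
\frac{\E_*[\tilde g(\beta(0))(e^{\ii sY/\tau}-1)]}{\bar G(\sqrt\tau)}&\longrightarrow-c_\kappa\Gamma(1-\kappa/2)\sum_iB_i\Delta_i(g)\{-\ii s\Delta_i(g)\}^{\kappa/2}.\label{eq:cf}
\end{align}
Consider first the starting states with $\max_ix_i\le\delta\sqrt\tau$. By \eqref{eq:ED} and Lemma \ref{lem:lik}(i), they contribute at most
\[
C\tau^{-1}\Big\{1+\sum_i\E_y[x_i^2;\,0<x_i\le\delta\sqrt\tau]\Big\}
\]
to either numerator. Since $\kappa<2$, Karamata's theorem bounds this by $\{C\delta^{2-\kappa}+o(1)\}\bar G(\sqrt\tau)$. States with two coordinates above $\delta\sqrt\tau$ contribute $O(\bar G(\sqrt\tau)^2)$, because $\Pi_y\le C\Pi$.

By Step 1, the posterior density of $x_i/\sqrt\tau$, divided by $\bar G(\sqrt\tau)$, converges to $B_i\kappa z^{-1-\kappa}$. By Scheff\'e's lemma, the convergence holds in $L^1(\delta,\infty)$. The variable $\tilde g(\beta(0))$ has bounded conditional second moments, so \eqref{eq:exc} may be integrated against these densities. Now let $\delta\to0$ and use \eqref{eq:bessel}. This gives \eqref{eq:tailD}. It also gives \eqref{eq:cf}, through the formula
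\[
\int_0^\infty(e^{\ii bu}-1)\tfrac\kappa2u^{-1-\kappa/2}\,\d u=-\Gamma(1-\kappa/2)(-\ii b)^{\kappa/2}.
\]

\emph{Step 5: part (b).} Let $Y_j=\sum_{k=j}^{D-1}\tilde g(\beta(k))$. By telescoping,
\[
e^{\ii\theta Y}-1=\sum_{j<D}(1-e^{-\ii\theta\tilde g(\beta(j))})e^{\ii\theta Y_j}.
\]
The Markov property, Kac's formula and $\E_y\tilde g=0$ then give
\begin{align*}
\E_\nu e^{\ii\theta Y}-1&=\bar D\,\E_*\big[(1-e^{-\ii\theta\tilde g(\beta(0))})e^{\ii\theta Y}\big]\\
&=\ii\theta\bar D\,\E_*\big[\tilde g(\beta(0))(e^{\ii\theta Y}-1)\big]+O(\theta^2).
\end{align*}
Take $\theta=s/\tau_t$, and note that $\tau_t^{-2}=o(1/t)$. By \eqref{eq:cf},
\[
\E_\nu e^{\ii sY/\tau_t}=1+\frac{\bar D}t\Big[c_\kappa\Gamma(1-\kappa/2)\sum_iB_i\{-\ii s\Delta_i(g)\}^\alpha+o(1)\Big].
\]
Hence the sum of $\lfloor t/\bar D\rfloor$ independent cycle sums, divided by $\tau_t$, has the stated limit.

The number of cycles completed by time $t$ is $t/\bar D+o_P(t)$. Convergence of sums of independent, identically distributed terms implies convergence of the partial sum process to a L\'evy process. Using the random number of cycles therefore changes the sum by $o_P(\tau_t)$. The initial segment is $O_P(1)$. So is the last incomplete cycle: the probability that the sum of $|\tilde g|$ over it exceeds $b$ is at most $\E_\nu[D;\sum_{k<D}|\tilde g(\beta(k))|>b]$, which tends to zero as $b\to\infty$. This proves (b).

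\emph{Step 6: part (a).} For an aperiodic chain satisfying \eqref{eq:drift} with $\mathcal C$ a small set, any two initial laws $\lambda,\lambda'$ that integrate $U$ satisfy $\sum_t\|\lambda P^t-\lambda'P^t\|_{TV}<\infty$ \cite[Section 13.4]{MT}. The terms are nonincreasing, so they are $o(1/t)$. In particular,
\[
\|\mathcal L_t-\nu P^t\|_{TV}=o(1/t),\qquad\|\nu P^{t+1}-\nu P^t\|_{TV}=o(1/t).
\]
Put $a_t=\PP_*(D>t)$. By \eqref{eq:tailD}, it is regularly varying with index $-\kappa/2>-1$. Stationarity gives
\[
\Pi_y=\PP_*(D>t,\,W_t\in\cdot)+\sum_{j\le t}\PP_*(D=j)\,\nu P^{t-j}.
\]
For fixed $\eta\in(0,1/2)$, replacing each $\nu P^{t-j}$ by $\nu P^t$ costs at most
\[
o(1/t)\,\E_*[D;D\le t]+\PP_*((1-\eta)t<D\le t)\le\{o(1)+C\eta\}a_t.
\]
Since $\eta$ is arbitrary, we have in total variation
\begin{equation}\label{eq:diff}
\Pi_y-\mathcal L_t=a_t\{\PP_*(W_t\in\cdot\mid D>t)-\nu P^t+o(1)\}.
\end{equation}

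Let $A_t=\{\max_ix_i>\delta\sqrt t\}$. Then $\nu P^t(A_t)\to0$, because $\nu P^t\to\Pi_y$. From a state outside $A_t$, \eqref{eq:ED} shows that the chain regenerates within $C(1+\delta^2t)$ steps with probability at least $1/2$. Hence
\[
\PP_*(D>t,\,W_t\notin A_t)\le2\PP_*(t<D\le t+C(1+\delta^2t))\le\{C\delta^2+o(1)\}a_t.
\]
The two probability laws on the right of \eqref{eq:diff} are thus asymptotically singular. So $\|\Pi_y-\mathcal L_t\|_{TV}\sim a_t$, and (a) follows from \eqref{eq:tailD}.\qed

\begin{proof}[Proof of Corollary \ref{cor:n2}]
The coordinates are independent copies of the one-dimensional chain. By \eqref{eq:hthsTV}, the distance is at most $Cn/\sqrt t$. For the other direction we may assume $t\to\infty$, since the distance is nonincreasing in $t$. Apply Step 6 to one coordinate, with a small fixed $\delta$. It gives $\Pi_y(A_t)\le C/\sqrt t$ and $\Pi_y(A_t)-\mathcal L_t(A_t)\ge c/\sqrt t$. The number of coordinates in $A_t$ is binomial under both laws. The two means differ by at least $cn/\sqrt t$, and both variances are at most $Cn/\sqrt t$. Chebyshev's inequality separates the laws when $n/\sqrt t\to\infty$.
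\end{proof}

\subsection{Proofs of Theorem \ref{thm:shape} and Proposition \ref{prop:fix}}\label{app:shape}
Given $q_1=q$, let $s_q$ and $\bar s_q$ be the density and the survival function of $\log(1/|\beta_1|)$. Convolution gives
\[
s_q(x)=\frac{2\sin(\pi q)}\pi\,e^{-2qx}\,\E\frac{|\zeta_0|^{2-2q}}{\zeta_0^2+e^{-2x}}.
\]
Put $L=\sqrt t$ and $J_q=\int_0^L\{\bar s_q(x)-\bar s_q(L)\}^2/s_q(x)\,\d x$. The substitution $u=e^{-x}$ and Cauchy--Schwarz in $q$ give $J(e^{-L})\le\int J_q\,Q(\d q)$. Hence
\begin{equation}\label{eq:mix}
V(t)\le\int\{\bar s_q(L)+J_q/t\}\,Q(\d q).
\end{equation}

For $q\le1/4$ and $x\ge0$, we have $s_q(x)\asymp qe^{-2qx}$ and $\bar s_q(x)\asymp e^{-2qx}$, with absolute constants. Thus $J_q\le Cq^{-2}$. When $qL\le1$, we also have $J_q\le CqL^3\le Ct$.

For $q>1/4$, we have $s_q(0)\ge c\sin(\pi q)$ and $\bar s_q(0)\le\E[\min(1,\sqrt{\gamma_1})\mid q]\le C\sin(\pi q)$. The density $s_q$ is a convolution of log-concave densities, so its hazard rate $s_q/\bar s_q$ is nondecreasing. The hazard rate is therefore at least $c$ on $[0,\infty)$. This gives $\bar s_q(x)\le e^{-cx}$ and $J_q\le C$.

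In both cases, the integrand in \eqref{eq:mix} is at most $C\min\{1,1/(tq^2)\}$. This is the upper bound. For the lower bound, note that $\bar s_q(1/q)\ge c$ when $q\le1/4$. The first inequality in \eqref{eq:exchange} then gives
\[
V(t)\ge c\int_{q\le1/4}\min\{1,1/(tq^2)\}\,Q(\d q).
\]
The range $q>1/4$ contributes at most $16/t$ to the expectation in the theorem, and this is covered by \eqref{eq:V1}. The last assertion follows from $tV(t)\to J(0)$ and monotone convergence.\qed

The same estimates give $F(e^{-x})\asymp\int_{q\le1/4}e^{-2qx}Q(\d q)$ whenever the right side decays more slowly than every exponential. With \eqref{eq:KF}, this yields the risk stated for $p_i\sim\text{Beta}(1,3)$. Under the $\text{HTHS}_\lambda$ prior, $p_i$ has density $\int_0^\infty\lambda p^{\lambda-1}(1+\lambda)^{-2}\d\lambda$, which is asymptotic to $\log\{1/(1-p)\}$ as $p\to1$. This yields the last row of Table \ref{tab}.

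\begin{proof}[Proof of Proposition \ref{prop:fix}]
Each added move is a Metropolis--Hastings step for $\Pi_y$. By Lemma \ref{lem:lik}(i), the sweep starts with $\beta\in K$ with probability at least $c$, whatever the previous state. From $K$, a proposal with $|\beta_i'|\le1$ is accepted with probability at least $\min_K\ell/\max_K\ell$. So the law after the sweep dominates a fixed positive multiple of the prior restricted to $\{\beta\in K\}$. This is Doeblin's condition.
\end{proof}

\end{document}
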